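# Local Channel Recycling for Reconfigurable Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ReCiPe formalism, agents form teams on dedicated multicast channels taken from a finite set, and they may leave a channel without telling anyone. We ask how large this set must be if each new team has to choose an unused channel from what its members know. For $n$ agents with one link variable each, and links that are never forwarded, there is a threshold at $n\ln n$. With $N$ channels, the best probability of service that a collision-free randomised allocator can guarantee to each team, on schedules independent of its coins, is $\min\{1,N/(n\ln n)\}+o(1)$. We also determine the threshold for every fixed bound on team size. When links may be forwarded, $O(n^{3/2})$ channels give service with high probability on such schedules. This order is optimal among allocators that pass channels from hand to hand.

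**Keywords:** Agent Theories and Models, Reconfigurable Interaction, Team Formation

## 1 Introduction

Agents that organise themselves at run-time need to create communication links as they go. The $\pi$-calculus [10] provides an endless supply of fresh names for this purpose. The ReCiPe formalism of Abd Alrahman, Perelli and Piterman [1, 2] works instead with a finite set of channels, fixed in advance. An agent joins a channel by storing its name in a local variable and leaves by overwriting that variable. The same channel can thus serve different teams at different times.

Such reuse needs care, because a forgotten listener will receive or block the multicasts of the next team. In the manufacturing scenario of [1], each product line owns a fixed channel. If teams form spontaneously and their members leave in any order, there is no natural owner, and possibly nobody knows that a team has ceased to exist.

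Two remedies are standard. The first is a global test for unused names, with which linearly many names suffice [8]. ReCiPe can express this test: a multicast with guard $\mathsf{false}$ is enabled exactly when nobody else is connected. Its outcome, however, depends on every agent in the system. The second remedy, familiar from bounded time-stamping [13, 15], gives every agent a private pool of names. It is local, but it takes $n^2$ channels for $n$ agents.

We ask how many channels local allocation really needs. Each agent has one link variable. An allocator sees only the causal past of a request, and it must never give the same channel to two coexisting links. It may toss coins and may refuse a request. Probabilities refer to schedules chosen independently of the coins.

Our main result is an asymptotically exact answer for links that are not forwarded. The threshold is $n\ln n$ for teams of arbitrary size and $\frac12n\log_2n$ for pairs. A constant factor above the threshold, a finite-state allocator serves each request with probability $1-n^{-\Omega(1)}$. Below it, the best guarantee is asymptotically proportional to the number of channels, even with unbounded memory.

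In addition, we study link mobility. With arbitrary forwarding, the same allocator needs only $O(n^{3/2})$ channels. This order is optimal among *custodial* allocators, in which every channel has one keeper and changes hands only when the keeper interacts. Deterministic custodial allocators that never refuse need $\Omega(n^{3/2})$ channels even without forwarding. Finally, for a schedule known in advance, $(1+o(1))n\ln n$ channels suffice with forwarding and without coins.

## 2 An informal overview

Consider four robots that form the teams $\{1,2\}$ and $\{3,4\}$, and then regroup into $\{1,3\}$ and $\{2,4\}$. At most three channels are in use at any moment. Nevertheless, four are needed. Robots $2$ and $4$ cannot reuse the channel of $\{1,2\}$, since they do not know whether robot $1$ has left it. The other cases are symmetric, and the two new teams must also differ from each other.

With $n=2^k$ robots we can repeat this for $k$ rounds, pairing robots along the dimensions of a hypercube. No team ever learns that an earlier team has dissolved, so $\frac12n\log_2n$ channels are needed. Larger teams can hide more.

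To match this bound, we separate *holding* a channel from *keeping* it. A holder is connected to the channel. The keeper has the sole right to give it out again and need not be connected. Whenever a team forms, its members pool the channels they keep, take one that they know to be unused, and deal all of them out at random.

Each channel then performs a random walk among the robots. A request finds no channel only if every channel that has reached the team may still be in use elsewhere. To bound the number of these, we run the walk backwards from the request. Every link that may still be in use forces the backward walk to spread to a robot it has not visited, and this increases its entropy. The entropy cannot exceed $\ln n$, however long the schedule is.

## 3 Schedules and views

We fix $n\ge2$ agents. Each holds at most one *link*, and initially none. Links are abstract objects, to which Section 4 assigns channels.

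**Definition 3.1 (Schedule).** A schedule is a finite sequence of steps of two kinds, where $P$ is a nonempty set of agents, the *members* of the step:

- $\mathsf{form}(P)$ creates a new link and gives it to all members.
- $\mathsf{fwd}(p,P)$, with $p\in P$, gives all members the link of $p$, or no link if $p$ has none.

In both cases the new value replaces the old one, and other agents are unaffected.

We identify a step with its position $t$ and write $P_t$ for its members. We identify a link with the step that creates it. We write $\mathcal S_r$ for the schedules that consist of $\mathsf{form}$ steps with at most $r$ members, where $2\le r\le\infty$, and $\mathcal S_{\mathrm{mob}}$ for all schedules.

The *causal order* $\preceq$ is the least partial order in which $s\preceq t$ whenever $s<t$ and $P_s\cap P_t\ne\emptyset$. The *view* of $t$ is the set ${\downarrow}t=\{s:s\preceq t\}$ with its order and step labels, taken up to isomorphism.

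The steps of a down-set $D$ of $\preceq$ form a schedule of their own, in which each step has the same view and gives the same link as before. A link is *alive after* $D$ if some agent holds it at the end of this schedule.

Suppose that $q$ holds link $s$ at the end of a schedule. Tracing the link back yields a *lineage*: steps $s=s_0<\dots<s_k$ and agents $q_0,\dots,q_k=q$ with $q_i\in P_{s_i}$. For $i<k$, the step $s_{i+1}$ is the next step of $q_i$ after $s_i$, and $q_i$ forwards in it. The step $s_k$ is the last step of $q$. All steps of the lineage give the link $s$.

**Lemma 3.2.** *Let $D\subseteq D'$ be down-sets and $s\in D$. If $s$ is alive after $D'$, then it is alive after $D$.*

*Proof.* Take a lineage of $s$ in $D'$, and let $s_i$ be its last step in $D$. Then $s_i$ is the last step of $q_i$ in $D$, so $q_i$ holds $s$ after $D$. ∎

## 4 Allocators

We fix a set of $N$ channels.

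**Definition 4.1 (Allocator).** A *deterministic allocator* for a class of schedules maps the view of each $\mathsf{form}$ step either to a channel, in which case the step is *served*, or to a refusal. It must be *safe*: at the end of every schedule of the class, distinct served links that are alive have distinct channels.

An *allocator* is a probability distribution over deterministic allocators. Its *service rate* is the infimum, over all schedules of the class and all their $\mathsf{form}$ steps, of the probability that the step is served.

Thus, members may exchange everything they know, and agents may have unbounded memory and shared randomness. They have no source of information other than the steps. Safety holds for all outcomes of the coins. A refused step still takes place, but the holders of its link have no channel.

**Definition 4.2 (Custodial allocator).** A deterministic allocator is *custodial* if each channel has one *keeper* at all times, subject to three rules:

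- The initial keepers are fixed in advance.
- A step may move a channel only from one member to another, as determined by its view.
- A $\mathsf{form}$ step may receive only a channel that one of its members keeps.

A distribution over such allocators is also called custodial.

Let $\rho_r(n,N)$ be the supremum of the service rates of all allocators for $\mathcal S_r$, custodial or not. Put

$$c_r=\frac1{r\ln\frac r{r-1}},\qquad c_\infty=1 .$$

Since $1/c_r=\sum_{k\ge1}1/(kr^{k-1})$, the constants increase from $c_2=1/(2\ln2)$ to $1$.

**Theorem 4.3.** *Fix $r\in\{2,3,\dots,\infty\}$. As $n\to\infty$, uniformly in $N$,*

$$\rho_r(n,N)=\min\Big\{1,\ \frac{N}{c_r\,n\ln n}\Big\}+o(1).$$

*Moreover, for every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$ and $N\ge(1+\varepsilon)c_rn\ln n$, a finite-state custodial allocator for $\mathcal S_r$ has service rate at least $1-n^{-\delta}$.*

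We prove the theorem in Sections 5 and 6. First we give a criterion for safety. Let $B_t$ be the set of channels held by agents outside $P_t$ after ${\downarrow}t$.

**Lemma 4.4.** *A rule that obeys Definition 4.2 and never gives step $t$ a channel of $B_t$ is safe.*

*Proof.* Suppose that links $s<t$ both receive channel $x$ and are both alive at the end. The steps that involve the current keeper of $x$ form a causal chain, so $s\preceq t$. By Lemma 3.2, link $s$ is alive after ${\downarrow}t$. The members of $t$ then hold link $t$, so a holder of $s$ lies outside $P_t$. Hence $x\in B_t$, a contradiction. ∎

As $|B_t|<n$, private pools of $n$ channels never run out. This is the $n^2$ solution of Section 1.

The set $B_t$ can be computed with finite memory. Mukund and Sohoni [13] give a deterministic finite-state protocol, running only within the steps, by which the members of a step determine which of them has the latest information about each agent. It is then enough for every agent to store the latest channel it knows for every other agent.

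**Realisation in ReCiPe.** Give each agent $p$ a home channel $h_p$, in addition to the $N$ channels. A step initiated by $p$ has three stages.

1. Agent $p$ becomes busy and broadcasts an invitation. The agents that accept become busy and connect to $h_p$. Busy agents neither start nor accept other invitations.
2. Each of them multicasts its allocator state on $h_p$ and sets a common variable $\mathsf{reported}$. Agent $p$ records the reports.
3. Agent $p$ tosses the coins and multicasts the outcome on $h_p$ with guard $\mathsf{reported}$. The members update their link variables and allocator states, reset both flags, and the invitees leave $h_p$.

The last multicast is blocked until all invitees have reported, and no outsider can block it. Ordering the steps by their last messages gives a schedule. Our finite-state allocators therefore run in ReCiPe with $n$ extra channels. They ignore any other messages that the agents exchange.

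## 5 Teams that cannot share a channel

We now extend the hypercube schedule of Section 2 to larger teams. We give each agent a label that shrinks over time, and arrange that the labels of teammates have empty intersection just after the team has formed.

**Proposition 5.1.** *Fix $r\in\{2,3,\dots,\infty\}$. There is a schedule in $\mathcal S_r$ with at least $(1-o(1))c_rn\ln n$ steps in which every two links are alive together after some down-set.*

*Proof.* Since $c_r\to1$, it suffices to treat finite $r$. Fix $d\ge1$ and put $b=\lceil(r+1)(r/(r-1))^d\rceil$.

We define sets $U_v\subseteq\mathbb Z_b$ for the words $v$ over $\{1,\dots,r\}$ of length at most $d$. The empty word gets $\mathbb Z_b$. Given $U_v$, cover it by $r$ subsets of size at most $\lceil|U_v|/r\rceil$, and obtain $U_{vk}$ by removing the $k$-th subset. Then

$$U_{vk}\subseteq U_v,\qquad \bigcap_{k=1}^rU_{vk}=\emptyset,\qquad |U_{vk}|+r\ge(1-1/r)(|U_v|+r).$$

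By the choice of $b$, all these sets are nonempty. For every word $w$ of length $d$, choose $z_w\in U_w$.

A *block* consists of $r^db^L$ agents $(w,a)$, where $w$ is a word of length $d$ and $a\in\mathbb Z_b^L$. It runs phases $j=1,\dots,L$, each with rounds $i=1,\dots,d$. In phase $j$, the *offset* of $(w,a)$ is $o=a_j-z_w$.

In round $i$ of phase $j$, two agents are teammates if they have the same offset, agree on $a$ outside coordinate $j$, and agree on $w$ outside position $i$. This partitions the block into teams of size $r$, with one member for each value of $w_i$. Each team performs a $\mathsf{form}$ step.

At the start of this round, give $(w,a)$ the nonempty label

$$\{a_1\}\times\dots\times\{a_{j-1}\}\times(o+U_{w_1\cdots w_{i-1}})\times\mathbb Z_b^{L-j}.$$

After the last round of the last phase, give it the label $\{a\}$. Teammates start a round with the same label, which we call the label of their step.

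Since $a_j\in o+U_w$, after round $i$ of phase $j$ the $j$-th factor of the label is contained in $o+U_{w_1\cdots w_i}$. Consequently, labels only shrink, and the labels of the $r$ members just after a step have empty intersection. In particular, if $s\preceq t$, then the label of $t$ is contained in that of $s$.

Run several disjoint blocks. Let $s<t$ be two steps and put $D={\downarrow}s\cup{\downarrow}t$. Link $t$ is alive after $D$, because $t$ is the last step of $D$. If $s$ were not alive, every member of $s$ would have a later step in $D$, and hence in ${\downarrow}t$. The label of $t$ would then lie in the label of every member just after $s$. This is impossible.

It remains to count. Take the largest $L$ with $r^db^L\le n/\ln n$, and use as many blocks as fit. They cover $(1-o(1))n$ agents, and $L=(1-o(1))\ln n/\ln b$. The number of steps is therefore

$$(1-o(1))\,\frac{d}{r\ln b}\,n\ln n .$$

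As $d\to\infty$, the coefficient $d/(r\ln b)$ tends to $c_r$. ∎

Let $K$ be the length of this schedule. A deterministic allocator treats a step identically in the full schedule and in every down-set containing it. By safety, it serves at most $N$ of the $K$ steps. Every allocator therefore serves some step with probability at most $N/K$. This bounds $\rho_r$ from above as Theorem 4.3 requires.

## 6 The shuffling allocator

**Definition 6.1 (Shuffling allocator).** The parameters are an integer $M\le N/n$ and a probability $\beta>0$. Initially every agent keeps $M$ channels, and any remaining channels are discarded. Step $t$ proceeds as follows.

1. If it is a $\mathsf{form}$ step, it is refused outright with probability $1-\beta$. Otherwise it receives the least channel outside $B_t$ that a member keeps, and is refused if there is none.
2. Every channel kept by a member, in use or not, passes to a uniformly random member, independently of all other choices.

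Attaching independent coins to every view turns this into a distribution over deterministic custodial allocators. They are safe by Lemma 4.4. The parameter $\beta$ is needed only below the threshold, where it limits the demand.

We now fix a step $\mathsf{form}(P)$. Its outcome depends only on its view, so we assume that the view is the whole schedule and that the step has position $T+1$. Let $F$ be the set of links held after step $T$ by agents outside $P$. Then $B_{T+1}$ consists of the channels of the served links in $F$.

For $p\in P$ and $0\le t\le T$, let $\mu^p_t(q)$ be the probability that a channel kept by $q$ after step $t$ is kept by $p$ after step $T$. The vector $\mu^p_T$ is the point mass at $p$. The vector $\mu^p_{t-1}$ arises from $\mu^p_t$ by replacing the entries in $P_t$ by their mean

$$m^p_t=\frac1{|P_t|}\sum_{q\in P_t}\mu^p_t(q).$$

In particular, every $\mu_t^p$ is a probability vector. The *load* of $p$ is $\ell_p=\sum_{s\in F}m^p_s$. It bounds the expected number of channels that reach $p$ but cannot be used.

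**Lemma 6.2.** *For schedules in $\mathcal S_r$, we have $\ell_p\le c_r\ln n$.*

*Proof.* We omit the superscript $p$. Let $H(\mu)=-\sum_q\mu(q)\ln\mu(q)$. By concavity, $H(\mu_{t-1})\ge H(\mu_t)$ for every $t$.

Let $s\in F$ and $k=|P_s|$. Since links are not forwarded, some $q\in P_s\setminus P$ takes no step after $s$. Hence $\mu_s(q)=\mu_T(q)=0$.

Suppose that $m_s>0$, so that $k\ge2$. The vector $\mu_s$ has mass $km_s$ on $P_s$, carried by at most $k-1$ agents. These entries contribute at most $km_s\ln\frac{k-1}{km_s}$ to the entropy. After averaging, the entries in $P_s$ contribute $km_s\ln\frac1{m_s}$. Thus

$$H(\mu_{s-1})-H(\mu_s)\ \ge\ km_s\ln\frac k{k-1}\ =\ \frac{m_s}{c_k}\ \ge\ \frac{m_s}{c_r}.$$

Summing over $F$ gives $\ell_p/c_r\le H(\mu_0)-H(\mu_T)\le\ln n$. ∎

The next lemma turns a bound on the load into a bound on refusals. It applies with or without forwarding.

**Lemma 6.3.** *Let $\lambda>0$. If $\ell_p\le\lambda$ for all $p\in P$, and $M\ge\beta\lambda$, then the step is served with probability at least*

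$$\beta\Big(1-\exp\big(-\tfrac12(\sqrt M-\sqrt{\beta\lambda})^2\big)\Big).$$

*Proof.* Let $Z$ be the number of channels kept in $P$ after step $T$. For $s\in F$, let $I_s$ indicate that $s$ was served and that its channel is among these. Put $Y=\sum_{s\in F}I_s$. If $Z>Y$, a channel is available, and the step is served with conditional probability $\beta$.

The keepers of different channels move independently. So $Z$ is a sum of independent indicators, with mean $M\sum_{p\in P}\sum_q\mu_0^p(q)=M|P|$. For $z\ge1$ it follows that

$$\mathbb E\,z^{-Z}\le\exp\big((z^{-1}-1)M|P|\big).\tag{1}$$

Put $a_s=\beta\sum_{p\in P}m^p_s$. We claim that for every $G\subseteq F$,

$$\mathbb E\prod_{s\in G}I_s\le\prod_{s\in G}a_s.\tag{2}$$

Let $f_t=\sum_{p\in P}\mu^p_t$. Define $X_s(t)=a_s$ for $t<s$. For $t\ge s$, let $X_s(t)=0$ if $s$ was refused. Otherwise let $X_s(t)=f_t(q)$, where $q$ keeps the channel of $s$ after step $t$. Then $X_s(0)=a_s$ and $X_s(T)=I_s$.

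All links of $G$ are alive after step $T$, so by safety the served ones have distinct channels in every outcome. Condition on the history up to the shuffle of step $t$. The channels already given to links of $G$ now move independently. For each of them, the mean of $f_t$ at its new keeper equals $f_{t-1}$ at its old keeper.

If $t\in G$, then $t$ is served with probability at most $\beta$ given the earlier steps. In that case the old keeper of its channel lies in $P_t$, where $f_{t-1}$ equals $a_t/\beta$. Hence $\prod_{s\in G}X_s(t)$ is a supermartingale, which proves (2).

Expanding $z^Y=\prod_{s\in F}(1+(z-1)I_s)$ and applying (2) gives

$$\mathbb E\,z^Y\le\exp\big((z-1)\beta\lambda|P|\big).\tag{3}$$

Take $z=\sqrt{M/(\beta\lambda)}$. By (1), (3) and the Cauchy–Schwarz inequality,

$$\Pr[Z\le Y]\le\mathbb E\,z^{(Y-Z)/2}\le\exp\big(-\tfrac12|P|(\sqrt M-\sqrt{\beta\lambda})^2\big).\qquad∎$$

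*Proof of Theorem 4.3.* Section 5 bounds $\rho_r$ from above. For the converse, put $\lambda=c_r\ln n$, $M=\lfloor N/n\rfloor$ and $\alpha=\min\{1,N/(n\lambda)\}$. Fix $\varepsilon\in(0,1)$. We show that $\rho_r\ge\alpha-\varepsilon-o(1)$, which is trivial if $\alpha\le\varepsilon$.

Otherwise take $\beta=(1-\varepsilon)\alpha$. Since $M\ge\alpha\lambda-1$ and $\alpha\lambda\ge\varepsilon\lambda$, the difference $\sqrt M-\sqrt{\beta\lambda}$ tends to infinity uniformly in $N$. Lemmas 6.2 and 6.3 give service rate at least $\beta-o(1)$.

If $N\ge(1+\varepsilon)n\lambda$, take $\beta=1$ instead. Then $(\sqrt M-\sqrt\lambda)^2=\Omega(\ln n)$, which gives the second statement. ∎

The service rate concerns each request separately. Taking $\beta=1$ and $M=\lceil2\ln n+4\ln(T/\eta)\rceil$, a union bound gives a guarantee for whole runs.

**Corollary 6.4.** *Let $T\ge1$ and $0<\eta<1$. With $O(n\log(nT/\eta))$ channels, the shuffling allocator serves all steps of any fixed schedule in $\mathcal S_\infty$ of length $T$ with probability at least $1-\eta$.*

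## 7 Link mobility

With forwarding, a link can travel far from the team that created it. The entropy argument no longer applies, and custodial allocation becomes polynomially more expensive.

**Theorem 7.1.** *Consider allocators for $\mathcal S_{\mathrm{mob}}$.*

*(a) For fixed $\varepsilon>0$ and $N\ge(2+\varepsilon)n^{3/2}$, the shuffling allocator with $\beta=1$ and $M=\lfloor N/n\rfloor$ has service rate $1-e^{-\Omega(\sqrt n)}$.*

*(b) Every custodial allocator has service rate at most $N(1+\sqrt{2n})/n^2$, even if steps have at most two members.*

*Proof.* (a) By Lemma 6.3, it suffices to show that $\ell_p\le2\sqrt n+1$. We use the notation of Section 6 without the superscript $p$. Put $R=\lceil\sqrt n\rceil$. Call a step $t$ *heavy* if $m_t>1/R$, and define

$$g_t=m_t-\min_{q\in P_t}\mu_t(q)\ge0.$$

For $s\in F$, take a lineage $s_0,\dots,s_k$ with agents $q_0,\dots,q_k$ and $q_k\notin P$. For $i<k$, agent $q_i$ is idle between $s_i$ and $s_{i+1}$, so $\mu_{s_i}(q_i)=m_{s_{i+1}}$. Also $\mu_{s_k}(q_k)=0$. Therefore

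$$m_{s_i}\le g_{s_i}+m_{s_{i+1}}\quad(i<k),\qquad m_{s_k}\le g_{s_k}.$$

Follow the lineage until its first step that is not heavy, or to its end. This bounds $m_s$ by $1/R$ plus the sum of $g_t$ over the heavy steps of the lineage. Lineages of different links share no step, and $|F|\le n$. Hence

$$\ell_p\le\frac nR+\sum_{t\text{ heavy}}g_t .$$

Let $S_j(\mu)$ be the sum of the $j$ largest entries of $\mu$, and put $\Phi=S_1+\dots+S_R$. Averaging does not increase any $S_j$, since $S_j$ is convex and symmetric.

Consider a heavy step $t$ with $g_t>0$, so that $|P_t|\ge2$. Let $G$ be the set of agents $q\notin P_t$ with $\mu_t(q)>m_t$, and put $j=|G|+|P_t|-1$. The vector $\mu_{t-1}$ has at least $j+1$ entries above $1/R$, so $1\le j<R$. Moreover,

$$S_j(\mu_{t-1})=\sum_{q\in G}\mu_t(q)+(|P_t|-1)m_t .$$

Summing $\mu_t$ over $G$ and all of $P_t$ except a smallest entry shows that $S_j(\mu_t)\ge S_j(\mu_{t-1})+g_t$. Thus the sum of $g_t$ over heavy steps is at most $\Phi(\mu_T)=R$. We obtain $\ell_p\le n/R+R\le2\sqrt n+1$.

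(b) We use a random schedule. List the agents in a uniformly random order, and run rows $i=1,\dots,n$. Row $i$ begins with the $i$-th agent as the *visitor*, and creates the $i$-th link. Every link created earlier has a designated *carrier*.

- In step $(i,j)$, for $j=1,\dots,i-1$, the carrier of the $j$-th link forwards it to the visitor. A fair coin then makes one of the two the carrier and the other the visitor.
- In step $(i,i)$, the visitor alone creates the $i$-th link and becomes its carrier.

All $n$ links are alive at the end, so the served ones have distinct channels.

Fix a deterministic custodial allocator and a channel $x$. The first step that involves the keeper of $x$ is $(i,1)$, for a uniformly random $i$. At a step $(i,j)$ with $j<i$, the allocator chooses the new keeper before the fair coin is tossed. The next step of this keeper is therefore $(i,j+1)$ or $(i+1,j)$, each with conditional probability $1/2$. Here row $n+1$ means that it has no further step.

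The difference between the two coordinates thus performs a simple random walk from $i-1$. Channel $x$ can be allocated only if this walk reaches $0$ within $2n$ moves.

Let $W$ be the displacement of a simple random walk after $2n$ moves. By the reflection principle, the probability that $x$ is ever allocated is at most

$$\frac1n\sum_{k=0}^{n-1}\Pr[\,|W|\ge k\,]\le\frac{1+\mathbb E|W|}n\le\frac{1+\sqrt{2n}}n .$$

The expected number of served links is at most $N$ times this bound. This remains true after averaging over deterministic allocators. With service rate $\rho$, the same expectation is at least $n\rho$. ∎

## 8 Allocation without coins

We first show that the coins of Section 6 cannot be removed by a better way of dealing out the channels.

**Theorem 8.1.** *A deterministic custodial allocator that serves every step of every schedule in $\mathcal S_2$ has $N\ge\frac n2\big(\sqrt{n/2-1}-2\big)$.*

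*Proof.* Put $M=\lceil2N/n\rceil$. Start with a schedule after which as many agents as possible keep more than $M$ channels. There are at most $n/2$ such agents, and we never schedule them again. Call the others *active*. By maximality, no active agent keeps more than $M$ channels at any later time.

Let $p$ be an agent and $Q$ a set of at most $M$ other agents. Call $(p,Q)$ *$j$-poor* if at most $M-j$ of the channels kept by $p$ have no holder in $Q$. This property persists while $p$ and $Q$ are idle.

We claim that, from any later state, any set $A$ of at least $1+j(M+1)$ active agents can produce a $j$-poor pair within $A$ by steps within $A$. For $j=0$, take any $(p,\emptyset)$.

For $j+1$, first produce a $j$-poor pair $(p,Q)$ in $A$. Then produce another, $(p',Q')$, in $A\setminus(Q\cup\{p\})$. Now schedule $\mathsf{form}(\{p,p'\})$.

The two agents keep at most $2(M-j)$ channels without a holder in $Q\cup Q'$. By safety, the new link receives one of them. After the step, one of the two agents, say $p$, keeps at most $M-j-1$ of the rest. Every other channel kept by $p$ has a holder in $Q\cup Q'\cup\{p'\}$. Choose one holder for each such channel. There are at most $M$ of them, and together with $p$ they form a $(j+1)$-poor pair.

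No pair is $(M+1)$-poor. Hence $n/2<1+(M+1)^2$, and the bound follows from $M<2N/n+1$. ∎

Both polynomial lower bounds exploit uncertainty about future steps. They disappear if the schedule is known in advance, up to the order of independent steps. Write $H_n=\sum_{k=1}^n1/k$.

**Theorem 8.2.** *The links of any given schedule in $\mathcal S_{\mathrm{mob}}$ can be assigned at most $nH_n$ channels so that, after every down-set, distinct links that are alive have distinct channels. This bound is optimal up to a factor $1+o(1)$.*

*Proof.* Optimality follows from Proposition 5.1. For links $s$ and $s'$, write $s\lhd s'$ if $s\preceq s'$ and $s$ is not alive after ${\downarrow}s'$. By Lemma 3.2, this is a strict partial order, and comparable links are never alive together. Each chain can therefore use a single channel.

Dilworth's theorem [5] states that a finite partial order can be partitioned into as many chains as its largest antichain has elements. It thus suffices to bound the size of a $\lhd$-antichain $X$.

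The $\preceq$-maximal elements of $X$ have disjoint sets of members, so there are at most $n$ of them. Let $V(t)$ be the set of those that lie above or equal to step $t$ in $\preceq$. For $q\in P_t$, let $V(t,q)=V(t')$, where $t'$ is the next step of $q$. If there is no such step, let $V(t,q)=\emptyset$. Give the pair $(t,q)$ the cost

$$\frac{|V(t)\setminus V(t,q)|}{|V(t)|},$$

or $0$ if $V(t)$ is empty. Along the steps of one agent the sets $V(t)$ decrease, so the costs of that agent sum to at most $H_n$.

Let $s\in X$, and note that $V(s)\neq\emptyset$. For each $u\in V(s)$, link $s$ is alive after ${\downarrow}u$, because $X$ is an antichain. Let $q$ be a holder, and let $t$ be the last step of $q$ in ${\downarrow}u$. Then $t$ gives the link $s$, we have $V(t)\subseteq V(s)$, and $u\in V(t)\setminus V(t,q)$.

Each $u\in V(s)$ therefore contributes at least $1/|V(s)|$ to the cost of the steps that give $s$. These steps have total cost at least $1$. Since a step gives at most one link, $|X|\le nH_n$. ∎

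## 9 Concluding Remarks

We determined the number of channels that local team formation requires when links are not forwarded, refusals are rare, and schedules are independent of the coins. A global test needs $n$ channels, and locality multiplies this by $(1+o(1))\ln n$. With forwarding, the answer for custodial allocators is $\Theta(n^{3/2})$.

**Related works.** The communication model and the team-formation scenario come from [1]. The journal version [2] adds a compositional semantics and improves the decision procedures. Lehaut and Piterman [9] compare reconfigurable and fixed asynchronous automata, and show that removing reconfiguration can force processes to follow all communication. These works take the set of channels as given.

The closest earlier technique is the recycling of labels in Zielonka's construction [15] and in the gossip automaton [13]; see also [7]. There, a label is reused once the causal past shows that it is obsolete. We use the gossip automaton unchanged, and Lemma 4.4 is an argument of the same kind. We know of no earlier subquadratic bound or superlinear lower bound for local channel allocation.

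Khomenko, Meyer and Hüchting [8] translate finite-control $\pi$-calculus processes to Petri nets with a linear pool of names, testing all variables before a name is reused. They mention separate pools per thread as a way to avoid arbitration. Long-lived renaming [11] also recycles names, but there a name has a single holder, who releases it through shared memory.

Allocation from views is related to the labelling of event structures. Assous et al. [3] applied Dilworth's theorem in the conflict-free case, and Chepoi [4] showed that bounded degree does not bound the number of labels in general. Theorem 8.2 uses the former idea, and its new ingredient is the harmonic bound on antichains.

Entropy [12] and sums of sorted entries [6] are established potentials for averaging processes. We apply them to the backward walk in order to count unavailable channels. The passage from (2) to (3) follows Panconesi and Srinivasan [14].

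**Future works.** Two gaps remain for allocators that are not custodial. With forwarding, our bounds lie between $n\ln n$ and $O(n^{3/2})$. For deterministic allocators that never refuse, they lie between $(1-o(1))n\ln n$ and $n^2$. Theorems 7.1 and 8.1 show that getting below the order $n^{3/2}$ in either case requires a different form of ownership, such as assigning a channel to an absent agent. It would also be useful to reduce the memory of the shuffling allocator, which we have made no attempt to optimise.

## References

[1] Y. Abd Alrahman, G. Perelli and N. Piterman. Reconfigurable interaction for MAS modelling. *AAMAS*, 2020. arXiv:1906.10793.

[2] Y. Abd Alrahman and N. Piterman. Modelling and verification of reconfigurable multi-agent systems. *Autonomous Agents and Multi-Agent Systems* 35, 2021. arXiv:2104.10998.

[3] M. R. Assous, V. Bouchitté, C. Charretton and B. Rozoy. Finite labelling problem in event structures. *Theoretical Computer Science* 123, 1994.

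[4] V. Chepoi. Nice labeling problem for event structures: a counterexample. *SIAM Journal on Computing* 41, 2012. arXiv:1107.1207.

[5] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51, 1950.

[6] J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control* 58, 2013.

[7] A. Israeli and M. Li. Bounded time-stamps. *Distributed Computing* 6, 1993.

[8] V. Khomenko, R. Meyer and R. Hüchting. A polynomial translation of π-calculus FCPs to safe Petri nets. *Logical Methods in Computer Science* 9, 2013. arXiv:1309.0717.

[9] M. Lehaut and N. Piterman. Adding reconfiguration to Zielonka's asynchronous automata. *GandALF*, 2024. Extended version: arXiv:2305.01425.

[10] R. Milner, J. Parrow and D. Walker. A calculus of mobile processes, I. *Information and Computation* 100, 1992.

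[11] M. Moir and J. H. Anderson. Wait-free algorithms for fast, long-lived renaming. *Science of Computer Programming* 25, 1995.

[12] R. Movassagh, M. Szegedy and G. Wang. Repeated averages on graphs. *Annals of Applied Probability* 34, 2024.

[13] M. Mukund and M. Sohoni. Keeping track of the latest gossip in a distributed system. *Distributed Computing* 10, 137–148, 1997.

[14] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM Journal on Computing* 26, 1997.

[15] W. Zielonka. Notes on finite asynchronous automata. *RAIRO Informatique Théorique et Applications* 21, 1987.
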